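# Sequential detection of a loss of mean reversion in periodically forced processes with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system approaching a tipping point reverts more and more slowly to its mean, but more persistent noise has the same symptoms. We determine when the two can be told apart if the drift, the forcing and the noise are all unknown. The drift is identifiable exactly when the process is not the sum of a periodic sequence and a stationary process. Suppose next that the system varies at speed $\varepsilon$, under small noise, with a seasonal modulation of size $A$. Then early warning with a controlled false alarm probability is impossible if $A\ll\sqrt\varepsilon$ and possible if $A\gg\sqrt\varepsilon$. In the second case the minimax delay is of order $\{\log(A^2/\varepsilon)/(A\varepsilon)^2\}^{1/3}$, and one detector attains it for every $A$.

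## 1. Introduction

Sequential change-point detection, which goes back to Page (1954), aims to raise an alarm soon after the law of a data stream has changed. Lyu et al. (2025) study this problem for the discretely observed generalized Ornstein–Uhlenbeck (GOU) process
$$dX_t=\{m(t)-aX_t\}\,dt+\sigma\,dB_t,\tag{1.1}$$
where $m$ has period 1. Their residual detector rarely reacts when $m$ and $a$ are doubled together, since the mean level does not move. Their detector based on estimators does react. Changes in $a$ matter well beyond this example: the rate of mean reversion vanishes at a fold bifurcation, and early-warning signals for tipping points rest on this fact (Scheffer et al., 2009).

The main obstacle is that the noise need not be Brownian. Coloured noise can hide a loss of mean reversion (Kuehn et al., 2022; Bernuzzi et al., 2026), and a change of colour can imitate one. Boettner and Boers (2022) and Morr and Boers (2024) correct for this within a first-order model for the noise. Clarke et al. (2023) assume that the driving signal is observed. Williamson et al. (2016) use the phase lag, amplification and harmonics of the mean response to a periodic forcing, which say nothing if the forcing is unobserved and may itself drift. Boettiger and Hastings (2012) quantify the limits of detection within parametric models.

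We let the trend, the seasonal forcing, the seasonal amplitude of the noise and its whole spectrum be unknown and slowly varying. Only the autocorrelation of the noise is required not to be seasonal. We ask for a stopping time $\tau$ such that
$$\sup_{H_0}\mathbb P(\tau<\infty)\le\alpha,\qquad \mathbb P_{H_1}(\tau<\infty)\to1.\tag{1.2}$$
Here mean reversion stays above a given level under $H_0$ and falls below it under $H_1$, and monitoring ends before any bifurcation. We show that (1.2) cannot be achieved when the alternative is unforced or of GOU type. For a forced fold it can, because curvature turns the forcing into a seasonal variation of the rate of mean reversion. We find how much forcing is needed and the optimal order of the delay. We know of no earlier detector with a guaranteed level in this generality, and of no matching lower bound.

Several ideas have precedents. Nonstationarity is used for identification by Gardner (1991) and Rigobon (2003). The invariance argument in Theorem 2.1 is related to those of Torgovitsky (2015) and D'Haultfœuille and Février (2015) for discrete instruments. Our detector inverts tests, as in Anderson and Rubin (1949), with the multiscale calibration of Dümbgen and Spokoiny (2001).

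Section 2 settles identifiability at any noise level. Section 3 defines the slowly varying model. Section 4 gives the detector, its behaviour under both hypotheses, and the lower bounds. Section 5 treats a forced fold. The proofs are in the appendices.

## 2. Identification of the drift

Throughout, $p\ge2$ is the known number of observations per period, and periodic sequences have period $p$. We write $L$ for the lag operator and $|\cdot|$ for the Euclidean norm. Consider
$$X_n=f(X_{n-1})+m_n+s_n\xi_n,\qquad n\in\mathbb Z.\tag{2.1}$$
Sampling (1.1) at the times $n/p$ gives (2.1) with $f(x)=e^{-a/p}x$, constant $s_n$ and independent Gaussian $\xi_n$. We call (2.1) a *representation* of $X$ if the following holds.

**Assumption 1.**

1. The function $f$ is $C^1$, $f'$ is bounded, and $\limsup_{|x|\to\infty}|f(x)/x|<1$. The sequences $m_n$ and $s_n>0$ are periodic.
2. One has $\xi_n=G(U_n,U_{n-1},\dots)$, where the $U_n$ are independent and uniform on $(0,1)$. The measurable map $G$ is, in its first argument, an increasing bijection onto $\mathbb R$.
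3. The processes $X$, $\xi$ and $U$ generate the same filtration up to null sets, and the law of $X$ is invariant under a shift by $p$.

For example, parts 2 and 3 hold for the causal solution when $\sup|f'|<1$ and $\xi$ is a causal invertible ARMA process whose innovations are integrable and have a positive density. In general the noise need not be Gaussian, linear or small. The next result is proven in Appendix B.

**Theorem 2.1.** *Suppose that $X$ has a representation (2.1).*

*(a) If $X-h$ is strictly stationary for some periodic sequence $h$, then for every $\phi\in(-1,1)$, $X$ has a representation with drift $x\mapsto\phi x$.*

*(b) Otherwise, the drifts of any two representations of $X$ differ by a constant.*

*Case (b) holds if $s$ is not constant. It also holds if $m$ is not constant and $f'$ is neither constant nor periodic.*

**Remark 1.** Stationary unforced systems and GOU processes fall under (a). Once the noise is unknown, their law says nothing about the rate of mean reversion. The drift can be learned precisely when subtracting a seasonal cycle fails to make the data stationary.

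**Remark 2.** Some restriction on the seasonality of the noise is unavoidable. Without one, $X_n-\phi X_{n-1}$ would be an admissible noise for every $\phi\in(-1,1)$.

## 3. The slowly varying process

The parameters now depend on the slow time $u=\varepsilon n\in[0,1]$, as in Dahlhaus (1997). Set $\ell=\log(1/\varepsilon)$. Fix $M\ge3$ and an integer $q\ge1$, and put $r=3q+3$.

**Assumption 2.** The parameter path $\theta(u)=(\phi_j(u),s_j(u),\pi(u,\cdot))$, periodic in $j$, has the following properties.

1. The functions $\phi_j$ and $s_j$ are $M$-Lipschitz with values in $[1/M,M]$.
2. The multiplier $\rho(u)=\{\phi_1(u)\cdots\phi_p(u)\}^{1/p}$ is at most $1-1/M$.
3. On $|z|<1+1/M$, the function $\pi(u,z)=\sum_{k\ge0}\pi_k(u)z^k$ is analytic in $z$ and $M$-Lipschitz in $u$. It satisfies $\pi_0=1$ and $1/M\le|\pi|\le M$.

Let $\Theta(M)$ be the set of these paths. The rate of mean reversion per period is $-p\log\rho$.

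**Assumption 3.** There is a deterministic sequence $(x_n)$ such that $X_0=x_0$ and, for $1\le n\le1/\varepsilon$,
$$X_n-x_n=\phi_n(\varepsilon n)(X_{n-1}-x_{n-1})+R_n(X_{n-1}-x_{n-1})+\sigma s_n(\varepsilon n)\xi_n,\tag{3.1}$$
where $\sum_{k=0}^{n-1}\pi_k(\varepsilon n)\xi_{n-k}=e_n$. Moreover:

1. The $e_n$ are independent and centred, with variance 1 and $E\exp(e_n^2/M)\le2$.
2. The measurable functions $R_n$ satisfy $|R_n(y)|\le M(\varepsilon|y|+y^2)$.
3. One has $|(1-L^p)^rx_n|\le M\varepsilon^r$ for $n\ge\varepsilon^{-1/2}$.
4. One has $\varepsilon^q\le\sigma\le\ell^{-5}$.

Let $\mathcal S(M)$ be the class of these systems. A system is *linear* if $R_n\equiv0$, and *Gaussian* if the $e_n$ are Gaussian. Part 3 allows any smooth trend and any smoothly drifting seasonal cycle. Section 5 shows that a forced system on its way to a fold belongs to this class. None of $\theta$, $x$, $R$, $\sigma$ or the laws of the $e_n$ is known.

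### 3.1. Sequential detection

Fix a tolerance $\rho_0\in(0,1)$. The hypotheses are
$$H_0:\ \rho(u)\le\rho_0\ \text{ for all }u\in[0,1],$$
$$H_1:\ \rho(u)\le\rho_0\ \text{ for }u\le u_*,\qquad \rho(u)\ge\rho_0+(u-u_*)/M\ \text{ for }u\ge u_*,$$
with $u_*\in(0,1)$ unknown. A rule is a stopping time with values in $\{1,\dots,\lfloor1/\varepsilon\rfloor\}\cup\{\infty\}$. It has *level $\alpha$ on $\mathcal S(M)$* if $\mathbb P(\tau<\infty)\le\alpha$ for every system in $\mathcal S(M)$ satisfying $H_0$. Constants denoted by $C$ depend only on $M,p,q,\rho_0$ and the stated error probabilities.

### 3.2. Seasonal modulation

Set
$$\psi_j=\phi_js_{j-1}/s_j,\qquad d_j=\psi_j-\frac1p\sum_{i=1}^p\psi_i,\qquad d=(d_1,\dots,d_p).$$
Note that $\rho$ is also the geometric mean of the $\psi_j$. We say that a system has *modulation* $A\in[0,1]$ if, for all $u$ and $v$,
$$A/M\le|d(u)|\le MA,\qquad|d(u)-d(v)|\le MA|u-v|.\tag{3.2}$$
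A GOU process has modulation 0, however large its seasonal mean.

Freeze $u$ and drop $R_n$. The fluctuation $Y=(X-x)/\sigma$, indexed by $\mathbb Z$, then solves $\mathbf W(u)Y=e$, where
$$\mathbf W=\pi(L)\,s^{-1}(1-\phi L)$$
and $s,\phi$ act as diagonal matrices. The entries of this lower triangular matrix are
$$\mathbf W_{n,n-k}=\frac{\beta_{n-k+1,k}}{s_{n-k}},\qquad\text{where}\quad\sum_{k\ge0}\beta_{j,k}z^k=\pi(z)(1-\psi_jz).\tag{3.3}$$
The frozen covariance matrix is $\boldsymbol\Gamma=\mathbf W^{-1}\mathbf W^{-\top}$. We write $\gamma_{j,h}(u)=\boldsymbol\Gamma_{j,j-h}(u)$.

**Remark 3.** The rows of $\mathbf W$ are the normalized prediction error filters, so $\boldsymbol\Gamma$ determines the $s_j$ and the $\beta_{j,k}$. By (3.3),
$$\beta_{j,1}=\pi_1-\psi_j,\qquad\beta_{j,2}=\pi_2-\pi_1\psi_j.\tag{3.4}$$
The lag-one coefficient mixes the dynamics with the noise. However, the $p$ points $(\beta_{j,1},\beta_{j,2})$ lie on a line of slope $\pi_1$. If $d\ne0$, these points do not all coincide. Regressing across seasons then recovers $\pi_1$, hence every $\psi_j$, and hence $\rho$.

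## 4. Asymptotic properties of the detector

### 4.1. Detection based on seasonal covariances

The first $N=\lceil\varepsilon^{-3/4}\rceil$ observations serve only to start a detrending filter. With $b=\lceil\varepsilon^{-2/3}\rceil$, set
$$\hat Y_n=(1-K)^rX_n,\qquad K=\frac1b\sum_{i=1}^bL^{ip}.$$
For a season $j$, a lag $h$ and an interval $J$ of slow time, let
$$\hat C_{j,h}(J)=p\varepsilon\sum_{\varepsilon i\in J,\ i\equiv j\ (\mathrm{mod}\ p)}\hat Y_i\hat Y_{i-h}.$$
Put $\eta(t)=\{\varepsilon t\log(e/t)\}^{1/2}$, and fix $c>0$. A pair $(\tilde\sigma,\tilde\theta)\in(0,\ell^{-5}]\times\Theta(M)$ is *accepted at time $n$* if
$$\Big|\tilde\sigma^{-2}\hat C_{j,h}(J)-\int_J\tilde\gamma_{j,h}(v)\,dv\Big|<(1+h)\{c\,\eta(|J|)+\tilde\sigma\ell^4|J|\}\tag{4.1}$$
for all $j$, all $0\le h\le\ell^2$, and all dyadic intervals $J=(i2^{-k},(i+1)2^{-k}]\subset(\varepsilon N,\varepsilon n]$ with $|J|\ge\varepsilon^{2/3}$. With $\inf\emptyset=\infty$, define
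$$\hat\rho_n=\inf\{\tilde\rho(\varepsilon n):(\tilde\sigma,\tilde\theta)\text{ is accepted at time }n\},$$
$$\hat\tau=\inf\{N<n\le1/\varepsilon:\hat\rho_n>\rho_0\}.$$
The sets $\{\hat\rho_n<x\}$ are open in the data, so $\hat\tau$ is a stopping time. Its definition does not involve $A$. The next two results are proven in Appendix C.

**Theorem 4.1.** *For every $\alpha\in(0,1)$ there is $c$ such that, for small $\varepsilon$ and every system in $\mathcal S(M)$,*
$$\mathbb P\{\hat\rho_n\le\rho(\varepsilon n)\text{ for all }N<n\le1/\varepsilon\}\ge1-\alpha.$$
*In particular, $\hat\tau$ has level $\alpha$ on $\mathcal S(M)$.*

We use this $c$ from now on. For $\sqrt\varepsilon\le A\le1$, put
$$w=\Big\{\frac{\varepsilon}{A^2}\log\frac{eA^2}{\varepsilon}\Big\}^{1/3},\qquad w'=w+\frac{\sigma\ell^4}{A}.$$
Then $\varepsilon^{1/3}\le w\le1$. Moreover, $w'\le2w$ whenever
$$\sigma\le\sqrt\varepsilon\,\ell^{-4}.\tag{4.2}$$
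Up to the logarithm, (4.2) is the regime in which a slow passage through a fold is not preceded by a noise-induced jump (Berglund and Gentz, 2006).

**Theorem 4.2.** *For every $\alpha'\in(0,1)$ there is $C$ such that the following holds for small $\varepsilon$. For every system in $\mathcal S(M)$ with modulation $A\ge\sqrt\varepsilon$,*
$$\mathbb P\{\hat\rho_n\ge\rho(\varepsilon n)-Cw'\text{ for all }N+w/\varepsilon\le n\le1/\varepsilon\}\ge1-\alpha'.$$
*If in addition $H_1$ holds with $\varepsilon N\le u_*\le1-Cw'$, then*
$$\mathbb P(\varepsilon\hat\tau\le u_*+Cw')\ge1-\alpha'.$$

### 4.2. Lower bounds for all detectors

The first bound applies to each Gaussian system individually. The second shows that the logarithm in $w$ is needed. Both are proven in Appendix C.

**Theorem 4.3.** *For every $M$ there are $M'$ and $C$ such that the following holds for small $\varepsilon$. Let $\tau$ have level $\alpha$ on $\mathcal S(M')$. For every Gaussian system in $\mathcal S(M)$ with modulation $A$ that satisfies $H_1$, and every $0<t\le1-u_*$,*
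$$\mathbb P(\varepsilon\tau\le u_*+t)\le\alpha+C\,\frac{At^{3/2}+\sigma+\varepsilon}{\sqrt\varepsilon}.$$

**Theorem 4.4.** *Let $M$ be large enough, let $A\le1$ satisfy $A^2/\varepsilon\to\infty$, and let $\alpha'>0$. There is $c_0>0$ such that the following holds for small $\varepsilon$ and every $\sigma\in[\varepsilon^q,\ell^{-5}]$. For every rule of level $\alpha$ on $\mathcal S(M)$, some system in $\mathcal S(M)$ with noise level $\sigma$ and modulation $A$ satisfies $H_1$ with $u_*\in[1/4,1/2]$ and*
$$\mathbb P(\varepsilon\tau\le u_*+c_0w)\le\alpha+\alpha'.$$

Under (4.2), these results match. If $A\ll\sqrt\varepsilon$, no rule has asymptotic power above its level against Gaussian systems. If $A\gg\sqrt\varepsilon$, the minimax delay, counted in observations, is of order
$$\frac w\varepsilon\asymp\Big\{\frac{\log(A^2/\varepsilon)}{A^2\varepsilon^2}\Big\}^{1/3}.$$

## 5. Application to a periodically forced fold

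Consider
$$X_n=f(X_{n-1})-\nu\varepsilon n+Am_n+\sigma\xi_n.\tag{5.1}$$
Here $0<\nu<1$, $m$ is periodic and not constant, and $\xi$ is a Gaussian noise as in Assumption 3, with a fixed $\pi$. The function $f$ is smooth and $f''$ is bounded.

Suppose that $f(x)-y=x$ has a continuous branch of solutions $x^*(y)$, $0\le y\le1$. Suppose that $0<f'<1$ and $f''<0$ along this branch for $y<1$, and that $f'(x^*(1))=1$. An example is $f(x)=x+1-x^2/16$, with $x^*(y)=4\sqrt{1-y}$.

The unforced system reaches its fold at $n=1/(\nu\varepsilon)$. Monitoring thus covers a fraction $\nu$ of the time to the fold, and $\nu$ may be as close to 1 as desired. Fix $\rho_0$ strictly between $f'(x^*(0))$ and $f'(x^*(\nu))$. Start (5.1) on the periodic orbit near $x^*(0)$ of the equation with $\varepsilon=\sigma=0$. The next result is proven in Appendix D.

**Corollary 5.1.** *There are $A_0>0$ and $M_0$ with the following property. Let $0\le A\le A_0$, $M\ge M_0$ and $\varepsilon^q\le\sigma\le\sqrt\varepsilon\,\ell^{-4}$. For small $\varepsilon$, system (5.1) belongs to $\mathcal S(M)$, has modulation $A$, and satisfies $H_1$. As $\varepsilon\to0$:*

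*(a) If $A/\sqrt\varepsilon\to0$, the law of the whole record is within total variation distance $o(1)$ of a linear Gaussian system in $\mathcal S(M)$ with constant coefficient $\phi_j\equiv\rho_0$. Hence every rule of level $\alpha$ satisfies $\limsup\mathbb P(\tau<\infty)\le\alpha$.*

*(b) If $A/\sqrt\varepsilon\to\infty$, then $\mathbb P(\varepsilon\hat\tau\le u_*+t)\to1$ for every $t>0$.*

In case (b), the alarm precedes the loss of stability by a number of observations proportional to $1/\varepsilon$.

## 6. Conclusion

When the forcing and the noise are unknown, a loss of mean reversion is visible through the seasonal variation of the fluctuations. GOU processes and unforced systems lack this variation, while a forced fold has it. Under (4.2), the threshold for early warning is $A\asymp\sqrt\varepsilon$, and $\hat\tau$ has a delay of optimal order above it.

The results concern scalar systems in discrete time. The rule $\hat\tau$ depends on the bounds $M$ and $q$, and we make no claim about its computational cost. For $\sigma\gg\sqrt\varepsilon$, Theorems 4.1 and 4.2 still apply, but we have not determined the optimal delay.

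## Appendix A. Auxiliary results

For $\lambda>1$, let $\|\mathbf T\|=\sum_k\lambda^{|k|}\sup_n|\mathbf T_{n,n-k}|$. This matrix norm is submultiplicative. Given a system, let $Y$ be the process $(X-x)/\sigma$ obtained by setting $R_n\equiv0$. It solves a lower triangular system $\mathbf W_\varepsilon Y=e$, indexed by $1\le n\le1/\varepsilon$.

**Lemma A.1.** *There is $\lambda=\lambda(M,p)>1$ for which $\mathbf W(u)$, $\mathbf W(u)^{-1}$ and $\boldsymbol\Gamma(u)$ are bounded and Lipschitz in $u$, uniformly over $\Theta(M)$. For small $\varepsilon$, one has $\|\mathbf W_\varepsilon^{-1}\|\le C$,*
$$|(\mathbf W_\varepsilon)_{n,n-k}-\mathbf W(u)_{n,n-k}|\le C\lambda^{-k}(|u-\varepsilon n|+\varepsilon k),\tag{A.1}$$
*and, uniformly in $0\le h<n$,*
$$E(Y_nY_{n-h})=\gamma_{n,h}(\varepsilon n)+O(\varepsilon+\lambda^{-n}).\tag{A.2}$$

*Proof.* By Cauchy's estimates, the coefficients of $\pi$ and $1/\pi$ decay geometrically, as do their Lipschitz constants. A product of $k$ consecutive $\phi_j(u)$ is at most $C\rho(u)^k$. So $\mathbf W$ is bounded and Lipschitz, and $\mathbf W^{-1}=(1-\phi L)^{-1}s\,\pi(L)^{-1}$ is bounded. The resolvent identity gives the rest of the first assertion.

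The entry $(\mathbf W_\varepsilon)_{n,n-k}$ has the same expression as $\mathbf W_{n,n-k}$, with the parameters evaluated at points of $[\varepsilon(n-k),\varepsilon n]$. This gives (A.1).

Let $\mathbf V_{n,m}=\{\mathbf W(\varepsilon n)^{-1}\}_{n,m}$ for $1\le m\le n$. Then
$$(\mathbf V\mathbf W_\varepsilon-I)_{n,m}=\sum_{i=m}^n\mathbf V_{n,i}\{(\mathbf W_\varepsilon)_{i,m}-\mathbf W(\varepsilon n)_{i,m}\}.$$
By (A.1), this is at most $C\varepsilon(1+n-m)^2\lambda^{-(n-m)}$ in absolute value. After decreasing $\lambda$, we get $\|\mathbf V\|\le C$ and $\|\mathbf V\mathbf W_\varepsilon-I\|\le C\varepsilon$. A Neumann series gives $\|\mathbf W_\varepsilon^{-1}-\mathbf V\|\le C\varepsilon$. Therefore
$$E(Y_nY_{n-h})=\sum_{m\ge1}\mathbf V_{n,m}\mathbf V_{n-h,m}+O(\varepsilon).$$
Freezing row $n-h$ at $\varepsilon n$ costs $O(\varepsilon h\lambda^{-h})$. Adding the terms with $m\le0$ costs $O(\lambda^{-n})$. This proves (A.2). ∎

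**Lemma A.2.** *For every $\alpha'\in(0,1)$ there is $c'$ such that the following holds for small $\varepsilon$ and every system in $\mathcal S(M)$. With probability at least $1-\alpha'$, the true pair $(\sigma,\theta)$ satisfies all the inequalities (4.1), at all times, with $c'$ in place of $c$.*

*Proof. Linearization.* By Lemma A.1, the $Y_n$ are uniformly sub-Gaussian. Hence $\max_n|Y_n|\le\ell$ with probability tending to 1, uniformly over $\mathcal S(M)$. With $Z=(X-x)/\sigma$,
$$Z_n-Y_n=\phi_n(\varepsilon n)(Z_{n-1}-Y_{n-1})+R_n(\sigma Z_{n-1})/\sigma.$$
For small $\varepsilon$, any product of $p$ consecutive factors $\phi_n(\varepsilon n)$ is at most $1-1/(2M)$. On the event above, induction therefore gives
$$|Z_n-Y_n|\le C(\varepsilon\ell+\sigma\ell^2)\le1.$$

*Detrending.* We can write $1-K=(1-L^p)Q$, where the coefficients of $Q$ are nonnegative with sum at most $b$. So for $n\ge N-\ell^2$,
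$$|(1-K)^rx_n|\le Mb^r\varepsilon^r\le C\varepsilon^{q+1}\le C\sigma\varepsilon.$$
Put $Y^*=(1-K)^rY$. On the same event, for $n>N$ and $h\le\ell^2$,
$$\sigma^{-2}\hat Y_n\hat Y_{n-h}=Y_n^*Y_{n-h}^*+O(\varepsilon\ell^2+\sigma\ell^3).$$
The coefficients of $(1-K)^r-1$ are $O(1/b)$ and have bounded absolute sum. The covariances of $Y$ decay geometrically. With (A.2), this gives
$$E(Y_n^*Y_{n-h}^*)=\gamma_{n,h}(\varepsilon n)+O(\varepsilon^{2/3}).$$
Replacing the Riemann sum by $\int_J\gamma_{j,h}$ costs $O(\varepsilon)$. For small $\varepsilon$, all these errors together contribute less than $\eta(|J|)+\sigma\ell^4|J|$ to the left side of (4.1).

*Fluctuations.* For given $j,h,J$, the sum of the $Y_n^*Y_{n-h}^*$ is a quadratic form $e^\top\mathbf Te$. The map $e\mapsto Y^*$ has bounded operator norm. Hence $\|\mathbf T\|_{\rm op}\le C$ and $\|\mathbf T\|_{\rm HS}^2\le C|J|/\varepsilon$. For independent centred sub-Gaussian variables, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
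$$\mathbb P\big\{|e^\top\mathbf Te-E(e^\top\mathbf Te)|>C(\|\mathbf T\|_{\rm HS}\sqrt x+\|\mathbf T\|_{\rm op}\,x)\big\}\le2\exp(-x).$$
Take $x=c_1(1+h)\log(e/|J|)$, which is at most $|J|/\varepsilon$ for small $\varepsilon$. The resulting contribution to (4.1) is at most $C\sqrt{c_1(1+h)}\,\eta(|J|)$. The total failure probability is at most
$$2p\sum_{h,k\ge0}2^k\exp\{-c_1(1+h)(1+k\log2)\},$$
which is below $\alpha'/2$ when $c_1$ is large. ∎

Write $\mathrm{KL}_n$ for the Kullback–Leibler divergence between laws of $(X_1,\dots,X_n)$.

**Lemma A.3.** *Let $\varepsilon$ be small, and let all systems below be Gaussian and belong to $\mathcal S(M)$.*

*(a) If $P^{\rm lin}$ is obtained from $P$ by setting $R_n\equiv0$, then $\mathrm{KL}_n(P^{\rm lin}|P)\le C(\sigma+\varepsilon)^2/\varepsilon$.*

*(b) Let $P$ and $\tilde P$ be linear, with the same $x$, $\sigma$ and $s$. Suppose that, for all $j$ and $|z|<1+1/M$,*
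$$|\tilde\pi(u,z)\{1-\tilde\psi_j(u)z\}-\pi(u,z)\{1-\psi_j(u)z\}|\le\Delta(u).$$
*Then, in either direction, $\mathrm{KL}_n\le C\sum_{i\le n}\Delta(\varepsilon i)^2+C\varepsilon$.*

*Proof.* In each case, $Z_i=(X_i-x_i)/\sigma$ is Gaussian given the past under both laws, with the same variance $s_i(\varepsilon i)^2\ge M^{-2}$. By the chain rule, the divergence is at most $C$ times the sum of the mean squared differences between the two conditional means. The expectations are taken under the first law.

In (a), the difference at time $i$ is at most $C\sum_{k\ge1}\lambda^{-k}(\varepsilon|Z_{i-k}|+\sigma Z_{i-k}^2)$. In (b), by (3.3), Cauchy's estimates and (A.1), it is at most $C\sum_{k\ge1}\lambda^{-k}\{\Delta(\varepsilon i)+\varepsilon k\}|Z_{i-k}|$. Under a linear law, the $Z_i$ have bounded fourth moments by Lemma A.1. Both bounds follow, since $n\le1/\varepsilon$. ∎

## Appendix B. Proof of Theorem 2.1

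Let $(\mathcal F_n)$ be the filtration of $X$. In any representation, $U_n$ is independent of $\mathcal F_{n-1}$, and given $\mathcal F_{n-1}$ the map $U_n\mapsto X_n$ is an increasing bijection. So $U_n$ is the conditional distribution function of $X_n$ given $\mathcal F_{n-1}$, evaluated at $X_n$ (Rosenblatt, 1952). In particular, all representations have the same $U$.

*Proof of (a).* Let $V=X-h$ be stationary. By the description of $U_n$ above, $(V,U)$ is jointly stationary. Hence $V_n=G_1(U_n,U_{n-1},\dots)$ with $G_1$ independent of $n$. By (2.1), $G_1$ can be chosen to be an increasing bijection in its first argument.

The process $\tilde\xi_n=V_n-\phi V_{n-1}$ has a representation of the same kind. It generates $(\mathcal F_n)$, because $\sum_{k\le i}\phi^k\tilde\xi_{n-k}\to V_n$ in probability as $i\to\infty$. So
$$X_n=\phi X_{n-1}+(h_n-\phi h_{n-1})+\tilde\xi_n$$
is a representation.

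*Proof of (b).* Take two representations for which $g=f-\tilde f$ is not constant. We show that we are then in case (a).

Regard every variable as a function of $U$, and let $S$ be the shift with $U_n\circ S=U_{n-1}$. Put $X_n'=X_{n+1}\circ S$. This process is adapted, and it is driven by the same noises with the seasons shifted:
$$X_n'=f(X_{n-1}')+m_{n+1}+s_{n+1}\xi_n=\tilde f(X_{n-1}')+\tilde m_{n+1}+\tilde s_{n+1}\tilde\xi_n.$$
With $\mu_n=m_n-\tilde m_n$, we obtain two expressions for $\tilde\xi_n$:
$$\frac{s_n\xi_n+g(X_{n-1})+\mu_n}{\tilde s_n}=\frac{s_{n+1}\xi_n+g(X_{n-1}')+\mu_{n+1}}{\tilde s_{n+1}}.\tag{B.1}$$
Since $\xi_n$ is not $\mathcal F_{n-1}$-measurable, $s_n/\tilde s_n$ does not depend on $n$. The terms in $\xi_n$ therefore cancel.

Put $k_n=s_n/s_{n+1}$ and $D_n=X_n-k_nX_n'$. Then $D_n$ is $\mathcal F_{n-1}$-measurable, while $X_n'$ has full support given $\mathcal F_{n-1}$. Apply (B.1) at time $n+1$ and use the continuity of $g$. Almost surely,
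$$g(k_nx+D_n)=k_{n+1}g(x)+\zeta_n\quad\text{for all }x\in\mathbb R,\tag{B.2}$$
with deterministic $\zeta_n$. Differentiating and taking suprema gives $k_n\sup|g'|=k_{n+1}\sup|g'|$. So $k_n$ is constant. Its product over a period is 1, hence $k_n=1$ and $s$ is constant.

By (B.2), $D_n$ now lies in a fixed coset of the group of periods of $g$. This group is closed and discrete, because $g$ is continuous and not constant. On the other hand,
$$D_{n+1}=f(X_n'+D_n)-f(X_n')+m_{n+1}-m_{n+2}.$$
Using full support again, the continuous function $x\mapsto f(x+D_n)-f(x)$ almost surely takes values in a discrete set. It is therefore constant.

If $D_n\ne0$, it follows that $f$ is the sum of a periodic function and $\kappa x$. Here $\kappa=\lim_{|x|\to\infty}f(x)/x\in(-1,1)$, and the constant equals $\kappa D_n$. Set $\kappa=0$ if this limit does not exist. In all cases,
$$D_{n+1}=\kappa D_n+m_{n+1}-m_{n+2}.\tag{B.3}$$
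The family $(D_n)$ is tight. Iterating (B.3) backwards gives $D_n=h_n-h_{n+1}$, where $h_n=\sum_{i\ge0}\kappa^im_{n-i}$ is periodic. Thus
$$(X_{n+1}-h_{n+1})\circ S=X_n-h_n,$$
and $X-h$ is stationary.

*The last assertions.* In case (a), there is a representation with $f-\tilde f$ not constant. The argument above then shows that $s$ is constant. If $m$ is not constant, (B.3) forces $D_n\ne0$ for some $n$, so $f'$ is constant or periodic. ∎

## Appendix C. Proofs for the slowly varying process

### C.1. Proof of Theorem 4.1

Apply Lemma A.2 with $\alpha'=\alpha$ and take $c=c'$. With probability at least $1-\alpha$, the true pair is accepted at all times. On this event $\hat\rho_n\le\rho(\varepsilon n)$ for all $n$. ∎

### C.2. Proof of Theorem 4.2

We work on the event of Lemma A.2. Fix $n\ge N+w/\varepsilon$, put $u=\varepsilon n$, and let $(\tilde\sigma,\tilde\theta)$ be accepted at time $n$. We show that $|\tilde\rho(u)-\rho(u)|\le Cw'$.

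*Step 1: the covariances are close on average.* At lag 0, the right side of (4.1) is $o(|J|)$, while $\gamma_{j,0}$ and $\tilde\gamma_{j,0}$ lie in $[M^{-2},C]$. So $\tilde\sigma/\sigma\in[1/C,C]$. We absorb this ratio into $\tilde s$. This changes neither $\tilde\psi$ nor $\tilde\rho$, and leaves $\tilde\theta$ in $\Theta(C)$.

For a function $g$ on $(u-w,u]$, let $[g]$ be the supremum of $|\int_Jg|$ over all subintervals $J$. Put
$$\delta=\eta(w)+\sigma\ell^4w\ge\varepsilon^{2/3}.$$
Any subinterval is a union of dyadic intervals of length at least $\varepsilon^{2/3}$, at most two of each length, and a remainder of total length $O(\varepsilon^{2/3})$. Also $\sum_{2^{-k}\le w}\eta(2^{-k})\le C\eta(w)$. Comparing (4.1) for the two pairs gives
$$[\gamma_{j,h}-\tilde\gamma_{j,h}]\le C(1+h)\delta\tag{C.1}$$
for $h\le\ell^2$. For larger $h$, (C.1) holds by geometric decay.

Write $g\approx\tilde g$ if $[g-\tilde g]\le C\delta$. Integration by parts gives
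$$[\omega g]\le(\sup|\omega|+\operatorname{Lip}\omega)\,[g].\tag{C.2}$$
So the relation $\approx$ is preserved under multiplication by functions that are bounded by $C$ and $C$-Lipschitz.

*Step 2: the prediction filters are close on average.* Let $\mathbf T=\tilde{\mathbf W}\mathbf W^{-1}$. We have the exact identity
$$\mathbf E:=\tilde{\mathbf W}(\boldsymbol\Gamma-\tilde{\boldsymbol\Gamma})\mathbf W^\top=\mathbf T-\mathbf T^{-\top}.$$
By Lemma A.1, (C.1) and (C.2), for $k=0,1,2$,
$$[\mathbf E_{j,j-k}]\le C\delta\sum_{i,i'\ge0}\lambda^{-i-i'}(3+i+i')\le C\delta.$$
The matrix $\mathbf T$ is lower triangular with positive diagonal, and $\mathbf T^{-\top}$ is upper triangular. Hence
$$\mathbf T_{j,j-k}=\mathbf E_{j,j-k}\quad(k\ge1),\qquad\mathbf T_{j,j}-1=\frac{\mathbf T_{j,j}}{1+\mathbf T_{j,j}}\,\mathbf E_{j,j}.$$
Since $\tilde{\mathbf W}-\mathbf W=(\mathbf T-I)\mathbf W$, we get $\tilde{\mathbf W}_{j,j-k}\approx\mathbf W_{j,j-k}$ for $k\le2$. The case $k=0$ gives $\tilde s_j\approx s_j$. Then (3.3) and (3.4) give
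$$\pi_1-\psi_j\approx\tilde\pi_1-\tilde\psi_j,\qquad\pi_2-\pi_1\psi_j\approx\tilde\pi_2-\tilde\pi_1\tilde\psi_j.\tag{C.3}$$

*Step 3: separating the noise from the dynamics.* Subtract the averages over $j$ in (C.3). This gives $d_j\approx\tilde d_j$ and
$$\pi_1d_j\approx\tilde\pi_1\tilde d_j\approx\tilde\pi_1d_j.$$
By (3.2), the functions $Ad_j/|d|^2$ are bounded by $C$ and $C$-Lipschitz. Multiplying by them and summing over $j$ yields $A(\pi_1-\tilde\pi_1)\approx0$. By (C.3), $A(\psi_j-\tilde\psi_j)\approx0$.

Since $\psi_j-\tilde\psi_j$ is $C$-Lipschitz,
$$|\psi_j(u)-\tilde\psi_j(u)|\le\frac{C\delta}{Aw}+Cw.$$
We have $\log(e/w)\le\log(eA^2/\varepsilon)$, so $\eta(w)/(Aw)\le w$. The right side is therefore at most $Cw'$. The same bound holds for the geometric means $\rho(u)$ and $\tilde\rho(u)$. This proves the first assertion.

Under $H_1$, it follows that $\hat\rho_n>\rho_0$ as soon as $\varepsilon n>u_*+\max(w,MCw')$. Since $\varepsilon\le w'$, the second assertion follows after enlarging $C$. ∎

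### C.3. Proof of Theorem 4.3

We first construct a *twin* of a Gaussian system. Let $\tilde\rho$ be a Lipschitz function with values in a compact subset of $(0,1)$, and put $\kappa=\tilde\rho/\rho$. The twin is the linear Gaussian system with the same $x$, $\sigma$ and $s$, and with
$$\tilde\phi_j=\kappa\phi_j,\qquad\tilde\pi(z)=\pi(z)\,\frac{1-\rho z}{1-\tilde\rho z}.\tag{C.4}$$
Its multiplier is $\tilde\rho$. It belongs to $\mathcal S(M')$, where $M'$ depends only on $M$, $p$ and the bounds on $\tilde\rho$. Expanding the products gives
$$\tilde\pi(z)(1-\tilde\psi_jz)-\pi(z)(1-\psi_jz)=(1-\kappa)(\psi_j-\rho)\,\frac{z\,\pi(z)}{1-\tilde\rho z}.$$
Since $\rho$ lies between the smallest and the largest $\psi_j$, we have $|\psi_j-\rho|\le2MA$. So Lemma A.3(b) applies with $\Delta=CA|\rho-\tilde\rho|$.

If $\tilde\rho=\rho$ on $[0,u_*]$, then $|\rho(u)-\tilde\rho(u)|\le C(u-u_*)_+$. For $\varepsilon n\le u_*+t$, the divergence between the linearized system and its twin then satisfies, in either direction,
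$$\mathrm{KL}_n\le CA^2t^2(t/\varepsilon+1)+C\varepsilon\le C(A^2t^3/\varepsilon+\varepsilon).\tag{C.5}$$

Now take $\tilde\rho=\min(\rho,\rho_0)$. The twin satisfies $H_0$, so it gives probability at most $\alpha$ to $\{\varepsilon\tau\le u_*+t\}$. Apply Pinsker's inequality to (C.5) and to Lemma A.3(a). The triangle inequality for total variation completes the proof. ∎

### C.4. Proof of Theorem 4.4

We use disjoint windows, as in Lai (1998). Let $Q$ be the linear Gaussian system with $x=0$, $s=1$, $\pi=1$ and
$$(\phi_1,\dots,\phi_p)=\rho_0\,(e^A,e^{-A},1,\dots,1).$$
It satisfies $H_0$. For $v\in[1/4,1/2]$, let $P_v$ be its twin (C.4) with
$$\tilde\rho(u)=\rho_0+\tfrac12(1-\rho_0)(u-v)_+.$$
For large $M$, each $P_v$ belongs to $\mathcal S(M)$, has modulation $A$, and satisfies $H_1$ with $u_*=v$. It agrees with $Q$ up to slow time $v$, so $P_v(\varepsilon\tau\le v)\le\alpha$.

Let $t=c_0w$, which tends to 0. The interval $[1/4,1/2]$ contains at least $1/(8t)$ disjoint windows $(v,v+t]$. For one of them, the event $F=\{v<\varepsilon\tau\le v+t\}$ satisfies $Q(F)\le8t$. With $n=\lfloor(v+t)/\varepsilon\rfloor$, the data processing inequality gives
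$$P_v(F)\log\{1/(8t)\}\le\mathrm{KL}_n(P_v|Q)+\log2.$$
By (C.5), the right side is at most $Cc_0^3\log(eA^2/\varepsilon)+1$ for small $\varepsilon$. Also $\log\{1/(8t)\}\sim\frac13\log(A^2/\varepsilon)$. Hence $P_v(F)\le Cc_0^3+o(1)$, which is below $\alpha'$ when $c_0$ is small. ∎

## Appendix D. Proof of Corollary 5.1

Constants may now depend on $f,m,\nu,\pi$. Write $x^*=x^*(\nu u)$.

*The parameters.* By the implicit function theorem, for small $A$ the frozen noiseless equation has a periodic orbit that is smooth in $(u,A)\in[0,1]\times[0,A_0]$:
$$x_j^{(0)}(u)=x^*+Az_j(u)+O(A^2),\qquad z_j=f'(x^*)z_{j-1}+m_j.$$
For every $u$, the periodic sequence $z$ is not constant, because $m$ is not. Let $\bar z$ be its mean. Set $s_j=1$ and $\phi_j=f'(x_{j-1}^{(0)})$. In $C^1[0,1]$,
$$d_j=Af''(x^*)(z_{j-1}-\bar z)+O(A^2),\qquad\rho=f'(x^*)+O(A).$$
The derivative of $f'(x^*)$ in $u$ is $-\nu f''(x^*)/\{1-f'(x^*)\}>0$. So Assumption 2, (3.2) and $H_1$ hold for $A_0$ small and $M$ large. Moreover, $u_*$ stays away from 0 and 1.

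*The trend.* Substitute $\bar x_n=\sum_{k<r}\varepsilon^kx_n^{(k)}(\varepsilon n)$ into the noiseless equation and expand in $\varepsilon$. At order $k\ge1$, one finds that $x_j^{(k)}-\phi_jx_{j-1}^{(k)}$ must equal a smooth expression in the earlier terms and their derivatives. Since $\rho<1$, this equation has a unique periodic solution, and it is smooth in $u$. So $\bar x$ solves the noiseless equation up to $O(\varepsilon^r)$, and $(1-L^p)^r\bar x_n=O(\varepsilon^r)$.

Let $x_n$ be the noiseless trajectory from $X_0$, and put $E_n=x_n-\bar x_n$. Then $E_0=O(\varepsilon)$ and
$$E_n=\{\phi_n(\varepsilon n)+O(\varepsilon+|E_{n-1}|)\}E_{n-1}+O(\varepsilon^r).$$
Induction over periods gives $|E_n|\le C(\varepsilon\lambda^{-n}+\varepsilon^r)$ for some $\lambda>1$. This yields part 3 of Assumption 3. It also gives $f'(x_{n-1})=\phi_n(\varepsilon n)+O(\varepsilon)$. Hence
$$R_n(y)=f(x_{n-1}+y)-f(x_{n-1})-\phi_n(\varepsilon n)y$$
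satisfies part 2.

*The two regimes.* Part (b) follows from Theorem 4.2, since $w'\to0$ and $\alpha'$ is arbitrary.

For (a), take the linear system with the same $x,\sigma,s$ and with
$$\tilde\phi_j\equiv\rho_0,\qquad\tilde\pi(z)=\pi(z)\,\frac{1-\rho z}{1-\rho_0z}.$$
It satisfies $H_0$, and it belongs to $\mathcal S(M)$ for large $M$. The difference in Lemma A.3(b) equals $(\psi_j-\rho)z\pi(z)=O(A)$. By both parts of Lemma A.3 and Pinsker's inequality, its total variation distance to (5.1) is at most $C(A+\sigma+\varepsilon)/\sqrt\varepsilon$, which tends to 0. ∎
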